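\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\QQ{{\mathbb Q}}
\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\cM{{\mathcal M}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\cC{{\mathcal C}}
\def\cZ{{\mathcal Z}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Route}{\textup{\textsc{Route}}}

\begin{document}

\title{Tractable route choice with smooth preferences and the necessity of additive consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which attitudes towards risk allow optimal routes to be computed efficiently in networks with independent random travel times. We consider law invariant certainty equivalents that can be evaluated efficiently and are smooth in the probabilities, with strictly increasing local utilities. Assuming ${\rm FPT}\neq{\rm W[1]}$, we prove that the risk of lateness can be minimized to high accuracy in polynomial time if and only if each indifference class is an indifference class of a mixture of entropic risk measures. Among these preferences, the tractable risk measures are therefore exactly the additive consistent ones. For arbitrary law invariant risk measures, with no smoothness or complexity assumption, we also prove that additive consistency is equivalent to the existence of pure equilibria in all atomic routing games, and to the uniqueness of equilibrium link flows in all non-atomic games with strictly increasing travel times.
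\end{abstract}

\section{Introduction}

A driver who faces random travel times needs a criterion for comparing routes, and also a way of finding the best of the exponentially many routes in a network. Cominetti and Torrico \cite{CT} showed that a single axiom connects the two. A risk measure is {\em additive consistent} if the ranking of two risks survives the addition of a third independent risk. With independent links, this axiom turns route choice into a shortest path problem, non-atomic equilibrium into a convex program, and the atomic game into a potential game. They proved that among expected utilities, distortion risk measures and rank-dependent utilities it holds only for the entropic risk measures
$$\rho^{ent}_\beta(X)=\tfrac1\beta\ln\EE(e^{\beta X}),\qquad \rho^{ent}_0(X)=\EE(X).$$
Later, Mu, Pomatto, Strack and Tamuz \cite{MPST} proved that every law invariant and additive consistent risk measure is a mixture of the $\rho^{ent}_\beta$ over $\beta\in[-\infty,\infty]$.

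The consistent risk measures are thus known, and there are few of them. Since real drivers may well be inconsistent, a modeler would like to know whether the axiom can be dropped without losing what it provides. The usual objection to an inconsistent criterion is that subpaths of optimal paths need not be optimal. This defeats the standard dynamic program, but it says nothing about other algorithms. In the same way, the loss of Rosenthal's potential does not by itself mean that equilibria are lost.

{\sc Our contribution:}
We prove converses to the three applications in \cite{CT}. The main result, Theorem \ref{main}, derives a representation of preferences from the existence of a fast algorithm. It concerns law invariant certainty equivalents $\rho$ that are efficiently computable and {\em smooth}, meaning $C^3$ in the probabilities with strictly increasing local utilities. No independence axiom, convexity or translation invariance is assumed. The driver evaluates her lateness with respect to a given target time, and the required accuracy is written in binary. If ${\rm FPT}\neq{\rm W[1]}$, this problem has a polynomial algorithm exactly when there are probability measures $m_t$ on a bounded interval such that
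$$\sign\big(\rho(X)-t\big)=\sign\Big(\int\rho^{ent}_\beta(X)\,dm_t(\beta)-t\Big)\qquad\text{for all }X\text{ and }t.$$
Bisection over ordinary shortest path problems then works. So, in this class, whenever some polynomial algorithm exists, this simple one suffices. For risk measures the condition reduces to additive consistency, and for rank-dependent utilities with smooth ingredients it leaves only the entropic risk measures. When the condition fails, the Exponential Time Hypothesis excludes time $N^{o(\log N)}$ on inputs of length $N$, and this exponent is best possible in general.

The other two converses need neither smoothness nor a complexity hypothesis. Theorem \ref{equil} shows that every inconsistent law invariant risk measure admits a two-player routing game without pure equilibria, and a non-atomic game with strictly increasing travel times and several equilibrium link flows.

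{\sc Structure of the paper:}
In \S\ref{prelim} we introduce levelwise additivity and smoothness, and we give the bisection algorithm. In \S\ref{tract} we prove the main theorem, by showing that curved indifference sets make routing hard (\S\ref{quad}--\S\ref{curved}) and by classifying the flat ones (\S\ref{flat}). We apply it to the classical theories of choice in \S\ref{classical}. Equilibria are treated in \S\ref{games}, and \S\ref{related} discusses earlier work.

\section{Certainty equivalents and levelwise additivity}\label{prelim}

Prospects are bounded random variables on a standard atomless probability space, and smaller values are better. A {\em certainty equivalent} is a map $\rho:L^\infty\to\RR$ with the following properties:
\begin{itemize}
\item {\sc law invariance:} $\rho(X)$ depends only on the law $F$ of $X$, and is also written $\rho(F)$,
\item {\sc monotonicity:} $X\leq Y$ implies $\rho(X)\leq\rho(Y)$,
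\item {\sc normalization on constants:} $\rho(m)=m$ for $m\in\RR$,
\item {\sc continuity:} $m\mapsto\rho(X+m)$ is continuous for each $X$.
\end{itemize}
It is a {\em risk measure} if moreover $\rho(X+m)=\rho(X)+m$. In particular, all risk measures in this paper are law invariant. By \cite[Lemma 2.1]{CT}, a risk measure is additive consistent iff it is {\em additive}, that is, $\rho(X+Y)=\rho(X)+\rho(Y)$ for independent $X,Y$. The following weaker notion imposes additivity on one indifference class at a time.

\begin{definition}[Levelwise additivity]
A certainty equivalent $\rho$ is {\em levelwise additive} if for each $t\in\RR$ there is an additive risk measure $\Phi_t$ such that
\begin{equation}\label{level}
\sign(\rho(X)-t)=\sign(\Phi_t(X)-t)\qquad\text{for all }X\in L^\infty.
\end{equation}
\end{definition}

Thus $\rho(X)$ is the unique solution of $\Phi_t(X)=t$.

\begin{lemma}\label{sub}
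If $\rho$ is levelwise additive then $\rho(X+m)\leq\rho(X)+m$ for $m\geq0$. A risk measure is levelwise additive iff it is additive.
\end{lemma}
\begin{proof}
Let $t<t'$ and $\Phi_t(X)=0$. For independent copies $X_i$ of $X$, (\ref{level}) gives $\rho(t+X_1+\dots+X_n)=t<t'$, hence $t+n\Phi_{t'}(X)<t'$ for all $n$. Therefore $\Phi_{t'}(X)\leq0$, and by translation $\Phi_{t'}\leq\Phi_t$ everywhere. Now if $\rho(X)=t$ then $\Phi_{t+m}(X+m)\leq\Phi_t(X)+m=t+m$, which proves the first claim.

If $\rho$ is a levelwise additive risk measure, (\ref{level}) applied to $X-\rho(X)$ with $t=0$ gives $\rho=\Phi_0$. For the converse take $\Phi_t=\rho$.
\end{proof}

\subsection{Smooth preferences: examples and counterexamples}\label{smoothsec}

Following Machina \cite{Machina}, we differentiate with respect to probabilities. For $\gamma>0$ let $\cM$ be the space of signed measures $\mu$ on $\QQ$ with
$$\|\mu\|=\sum_{x\in\QQ}e^{\gamma|x|}|\mu(x)|<\infty,$$
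and let $\cP\subset\cM$ be its set of probability measures. Convolution, which we write as a product, makes $\cM$ a commutative Banach algebra with unit $1=\delta_0$.

\begin{definition}[Smoothness]\label{smooth}
A certainty equivalent $\rho$ is {\em smooth} if, for some $\gamma>0$, there is a $C^3$ function $R$ on an open neighborhood of $\cP$ in $\cM$ that agrees with $\rho$ on the finitely supported laws in $\cP$, and whose {\em local utility} $c_F(x)=R'(F)[\delta_x]$ is strictly increasing in $x\in\QQ$ for each $F\in\cP$.
\end{definition}

Integrating $R'$ along a segment shows that $R$ is then strictly increasing on $\cP$ for first-order stochastic dominance.

The entropic risk measures with finite $\beta$ are smooth. So are the rank-dependent utilities $\rho_c^h=c^{-1}\circ U$, where
$$U(\mu)=c(0)+\int_0^\infty\! c'(x)\,h\big(\mu(x,\infty)\big)\,dx+\int_{-\infty}^0\! c'(x)\big[h\big(1-\mu(-\infty,x]\big)-1\big]dx$$
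with $h(0)=0$ and $h(1)=1$, provided that
\begin{equation}\label{rdu}
c\in C^3(\RR),\quad 0<c'(x)\leq Ke^{K|x|}\text{ for some }K,\qquad h\in C^3([0,1]),\quad h'>0.
\end{equation}
Indeed, extend $h$ to a compactly supported $C^3$ function and take $\gamma>K$. The tails of $\mu$ are bounded by $e^{-\gamma|x|}\|\mu\|$, so we may differentiate three times under the integral, and
\begin{equation}\label{local}
c_F(y)-c_F(x)=\frac1{c'(R(F))}\int_x^y c'(w)\,h'\big(F(w,\infty)\big)\,dw.
\end{equation}
Expected utilities correspond to $h(x)=x$ and distortion risk measures to $c(x)=x$. Value-at-Risk and Average Value-at-Risk are not smooth.

For a smooth preference that is levelwise additive but not additive consistent, let $\beta(t)$ be positive, bounded, strictly decreasing and $C^3$, and define $\rho(X)$ as the solution of $\rho^{ent}_{\beta(t)}(X)=t$. The left-hand side is nonincreasing in $t$, so the solution is unique, (\ref{level}) holds, and smoothness follows from the implicit function theorem. Such a driver becomes less risk-averse as her prospects get worse.

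\subsection{Route choice by bisection}

A law is {\em rational} if it has finite support, rational values and rational probabilities. We call $\rho$ {\em efficiently computable} if for each rational law $F$, given as a list, $\rho(F)$ can be approximated within $2^{-k}$ in time polynomial in $k$ and the length of the list. For a fixed $\rho$ we study the following problem, in which all numbers are written in binary.

\medskip\noindent
$\Route(\rho)$: given a directed network with origin $s$ and a reachable destination $d$, independent link times $\tau_a\geq0$ with rational laws, a rational target time $D$ and a rational $\varepsilon>0$, find an $s$--$d$ path $p$ with
$$\rho(T_p-D)\leq\min_r\rho(T_r-D)+\varepsilon,\qquad\text{where } T_p=\sum_{a\in p}\tau_a.$$
For a risk measure the target $D$ plays no role.

\begin{proposition}\label{algo}
If $\rho$ is levelwise additive and efficiently computable, then $\Route(\rho)$ can be solved in polynomial time.
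\end{proposition}
\begin{proof}
Let $n$ be the number of nodes and $\delta=\varepsilon/(3n+3)$, and fix a rational level $t$. Bisection on $[\min\tau_a,\max\tau_a]$, with $\rho$ evaluated within $\delta$, finds $w_a\geq0$ such that
$$\rho(\tau_a-w_a+t)\leq t+\delta,\qquad \rho(\tau_a-w_a+\delta+t)\geq t-\delta.$$
By (\ref{level}) we have $\Phi_{t+\delta}(\tau_a)\leq w_a+\delta$ and $\Phi_{t-\delta}(\tau_a)\geq w_a-2\delta$. Compute a shortest path $p$ for the lengths $w_a$.

If $w(p)-D\leq t$, additivity gives $\Phi_{t+\delta}(T_p-D-n\delta)\leq t+\delta$, and then (\ref{level}) and Lemma \ref{sub} yield $\rho(T_p-D)\leq t+(n+1)\delta$. Otherwise every path $r$ satisfies $\Phi_{t-\delta}(T_r-D+2n\delta)\geq t-\delta$, so that $\rho(T_r-D)\geq t-(2n+1)\delta$. We use this test to bisect $[-D,\sum_a\max\tau_a-D]$ down to length $\delta$. The path found at the upper endpoint (any path, if that endpoint never moved) is optimal within $(3n+3)\delta=\varepsilon$.
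\end{proof}

\section{Tractable preferences and additive consistency}\label{tract}

We use two standard hypotheses. The first, ${\rm FPT}\neq{\rm W[1]}$, says that no algorithm decides whether an $n$-vertex graph has a $k$-clique in time $f(k)n^{O(1)}$ with $f$ computable \cite{DF}. The second, the Exponential Time Hypothesis (ETH), implies that 3-colorability of $n$-vertex graphs cannot be decided in time $2^{o(n)}$ \cite{IPZ}.

\begin{theorem}\label{main}
Let $\rho$ be a smooth and efficiently computable certainty equivalent. If ${\rm FPT}\neq{\rm W[1]}$, the following are equivalent:
\begin{itemize}
\item[(a)] $\Route(\rho)$ can be solved in polynomial time,
\item[(b)] $\rho$ is levelwise additive,
\item[(c)] $\rho$ satisfies (\ref{level}) with $\Phi_t=\int\rho_\beta^{ent}\,dm_t(\beta)$ for some probability measures $m_t$ on $[-\gamma,\gamma]$.
\end{itemize}
If (b) fails and ETH holds, then $\Route(\rho)$ cannot be solved in time $N^{o(\log N)}$ on inputs of length $N$, even on acyclic networks.
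\end{theorem}

The proof looks at indifference sets in coordinates where adding independent risks is a linear operation. For $F\in\cP$ and a finitely supported $\psi\in\cM$ of total mass zero, the first two derivatives of $s\mapsto R(Fe^{s\psi})$ at $0$ are
$$\ell_F(\psi)=R'(F)[F\psi],\qquad Q_F(\psi)=R''(F)[F\psi,F\psi]+R'(F)[F\psi^2].$$
We write $Q_F(\cdot,\cdot)$ for the associated symmetric bilinear form. Since $c_F$ is strictly increasing, $\ell_F(\delta_x-\delta_0)$ has the sign of $x$. We say that $\rho$ is {\em flat} if for all such $F$ and $\psi$
$$\ell_F(\psi)=0\ \Rightarrow\ Q_F(\psi)=0.$$
We show that routing is hard unless $\rho$ is flat, and that flatness implies (c).

\subsection{A quadratic path problem}\label{quad}

Given link weights $u_a,v_a$, let $u(p),v(p)$ be their sums along a path $p$. Curvature of either sign will let us simulate one of the objectives $v(p)\pm u(p)^2$. The negative sign is the delicate case. There a path must choose each vertex of a clique many times, and the objective must force these choices to agree. The pattern of repetitions is inspired by the recursive networks of Carstensen \cite{Carstensen} and Mulmuley and Shah \cite{MS} (see also \cite{GR}).

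\begin{lemma}\label{gadget}
Fix a sign $\pm$. Given a graph $\Gamma$ with $n$ vertices and at least one edge, and $2\leq k\leq n$, one can build in time $2^{O(k)}n^{O(1)}$ an acyclic network with integer weights $u_a,v_a$, in which all $s$--$d$ paths have the same number of links and satisfy $v(p)\pm u(p)^2\geq0$. Equality holds for some path iff $\Gamma$ has a $k$-clique.
\end{lemma}
\begin{proof}
For the positive sign, reduce the clique problem in polynomial time to {\sc Partition} \cite{Karp}, with integers $n_i$. Take a chain of pairs of parallel links, where the $i$-th pair has weights $u=n_i$ and $u=-n_i$, and put $v=0$.

For the negative sign, let the vertices of $\Gamma$ be $0,\dots,n-1$ and give $w$ the label $\lambda(w)=w+2nw^2$. The sum $\lambda(w)+\lambda(w')$ determines $w+w'$ and $w^2+w'^2$, hence the pair $\{w,w'\}$. Put $H=2kn^3$.

An index $t\in\{1,\dots,2^k-1\}$ has {\em type} $j$ if it is an odd multiple of $2^{j-1}$. Let $I_j$ be the set of these indices and $N_j=|I_j|=2^{k-j}$. Start from $S_0=\emptyset$, and obtain $S_t$ from $S_{t-1}$ by adding the type of $t$ if it is absent ($\sigma_t=1$) and removing it otherwise ($\sigma_t=-1$). This is the reflected Gray code, so $S_t$ runs through all subsets of $\{1,\dots,k\}$. The signs $\sigma_t$ alternate along each $I_j$.

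The network has layers $0,\dots,2^k-1$. The nodes of layer $t$ are the integers $x\in[0,H]$, with three restrictions: layer $0$ contains only the origin $x=0$; if $|S_t|=1$ then $x$ must be a label; and if $|S_t|=2$ then $x$ must be the sum of the labels of two adjacent vertices. Every node is joined to every node of the next layer, and the last layer is joined to $d$ by links of weight zero.

For a path $p=(x_t)$ put $y_t=\sigma_t(x_t-x_{t-1})$ and $Y_j=\sum_{t\in I_j}y_t$. If $t\in I_j$, $i<j$ and $r=2^{i-1}$, then $t-r$ and $t+r$ belong to $I_i$, and we set
$$C_{t,i}=\sigma_t\,(x_{t+r-1}\,y_{t+r}-x_{t-r}\,y_{t-r}).$$
With $B=2k^24^kH^2$ and $b_j=B^{k-j}$ define
$$u(p)=\sum_jb_jY_j,\qquad v(p)=\sum_jb_j^2N_j\sum_{t\in I_j}y_t^2+2\sum_{i<j}b_ib_jN_i\sum_{t\in I_j}C_{t,i}.$$
Each of $y_t$, $y_t^2$, $x_{t-1}y_t$ and $x_ty_t$ depends only on the $t$-th link, so these are sums of integer link weights with polynomially many bits. We have
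\begin{equation}\label{expand}
v(p)-u(p)^2=\sum_jb_j^2V_j+2\sum_{i<j}b_ib_jE_{ij},
\end{equation}
where $V_j=N_j\sum_{t\in I_j}y_t^2-Y_j^2$ and $E_{ij}=N_i\sum_{t\in I_j}C_{t,i}-Y_iY_j$. Here $|E_{ij}|\leq3N_iN_jH^2\leq4^kH^2$, while $V_j$ is a nonnegative integer which vanishes iff $y_t$ takes a constant value $\bar y_j$ on $I_j$.

We claim that $V_1=\dots=V_i=0$ implies $E_{ij}=0$ for all $j>i$. Let $t\in I_j$ and $r=2^{i-1}$. Apart from $t$, the indices strictly between $t-r$ and $t+r$ have types smaller than $i$. By symmetry around $t$, each type occurs an even number of times. As the signs alternate, these steps cancel and $x_{t+r-1}-x_{t-r}=\sigma_ty_t$. Hence $C_{t,i}=\bar y_iy_t$, and the claim follows from $Y_i=N_i\bar y_i$.

If some $V_i$ is positive, take the first such $i$. By the claim, the second term in (\ref{expand}) has absolute value at most $k^24^kH^2b_i^2/B=b_i^2/2$, so $v(p)>u(p)^2$. If all the $V_j$ vanish then $v(p)=u(p)^2$ and $x_t=\sum_{j\in S_t}\bar y_j$. In that case the restrictions on the layers force $\bar y_j=\lambda(w_j)$ for pairwise adjacent vertices $w_1,\dots,w_k$. Conversely, a clique gives the path $x_t=\sum_{j\in S_t}\lambda(w_j)$, for which all the $V_j$ vanish.
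\end{proof}

\subsection{Curved indifference sets}\label{curved}

We now encode these weights in the probabilities of rare incidents.

\begin{proposition}\label{hard}
Let $\rho$ be smooth, efficiently computable and not flat. Then $\Route(\rho)$ on acyclic networks has no polynomial algorithm unless ${\rm FPT}={\rm W[1]}$, and no $N^{o(\log N)}$ algorithm unless ETH fails.
\end{proposition}
\begin{proof}
Let $\chi=\delta_1-\delta_0$. To each pair $(F,\psi)$ associate
$$\psi_0=\psi-\frac{\ell_F(\psi)}{\ell_F(\chi)}\chi,\qquad\kappa=Q_F(\psi_0),$$
so that $\ell_F(\psi_0)=0$. By assumption $\kappa\neq0$ for some pair. By continuity and density we may take $F$ to be a rational law and $\psi$ to have rational masses. Fix this pair and drop the subscript $F$. Let $S=(\operatorname{supp}\psi\cup\{1\})\setminus\{0\}$ and $\pi=\sum_{x\in S}(\delta_x-\delta_0)$. All implicit constants below depend only on $\rho$, $F$ and $\psi$.

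Call $\xi$ {\em admissible} if $\xi=\nu-\theta\delta_0$, where $\nu\geq0$ is a measure on $S$ of mass $\theta\leq1$. Then
$$G_\xi=1+\xi+\tfrac12\xi^2=(1-\theta+\tfrac12\theta^2)\delta_0+(1-\theta)\nu+\tfrac12\nu^2$$
is a finitely supported law. Let $\xi_a$ be admissible with sum $\xi$, and suppose that $\omega=\sum_a\|\xi_a\|$ is small. Then $\|\prod_aG_{\xi_a}-e^\xi\|=O(\omega^3)$, and Taylor's formula gives
\begin{equation}\label{taylor}
\rho\Big(F\prod_aG_{\xi_a}\Big)=\rho(F)+\ell(\xi)+\tfrac12Q(\xi)+O(\omega^3).
\end{equation}
In particular, for a fixed rational admissible $\xi$, the values of $\rho$ at $F$, $FG_{s\xi}$ and $FG_{2s\xi}$, computed within $s^3$, determine $\ell(\xi)$ and $Q(\xi)$ within $O(s)$. By polarization, the constants $\ell(\chi)$, $\kappa$, $Q(\pi,\psi_0)$ and the masses of $\psi_0$ can therefore be approximated in time polynomial in the number of digits.

Take the network of Lemma \ref{gadget} for the sign of $\kappa$. Let $L$ be the number of links in a path, let $W\geq1$ be an integer bounding all $|u_a|$ and $|v_a|$, and put $\Lambda=LW$. Fix an integer $K_0\geq1+\max_x|\psi_0(x)|$, and put $K=K_0W$ and $\eta=1/(K_1\Lambda^3)$, where $K_1$ is a large integer constant. Define
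$$\xi_a=\eta\,(K\pi+u_a\psi_0)+\eta^2w_a\chi,\qquad w_a=\frac{\frac12|\kappa|v_a-LKu_aQ(\pi,\psi_0)}{\ell(\chi)}.$$
As $w_a=O(LW^2)$, for large $K_1$ we have $\eta|w_a|\leq W$, so the $\xi_a$ are admissible and $\|\xi_a\|=O(\eta W)$. Give link $a$ the law $G_{\xi_a}$, and place a compulsory link with law $F$ before the origin. Along a path $p$ the $\xi_a$ add up to
$$\eta\,\big(LK\pi+u(p)\psi_0\big)+\eta^2w(p)\chi,\qquad w(p)=O(\Lambda^2).$$
We substitute this in (\ref{taylor}). The term of order $\eta$ does not depend on $p$ because $\ell(\psi_0)=0$, and the choice of $w_a$ cancels the mixed term $\eta^2LKu(p)Q(\pi,\psi_0)$. Hence
\begin{equation}\label{simul}
\rho(T_p)=A+\tfrac12|\kappa|\eta^2\big[v(p)+\sign(\kappa)\,u(p)^2\big]+O(\eta^3\Lambda^3)
\end{equation}
with $A$ independent of $p$. This remains true if the masses of each $\xi_a$ on $S$ are replaced by nonnegative rationals within $\eta^3$, keeping the total mass zero. To make all times nonnegative, add a fixed integer $M$ to each link and set $D=(L+1)M$.

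For large $K_1$ the error in (\ref{simul}) is at most $|\kappa|\eta^2/10$. Take $\varepsilon=\kappa_0\eta^2/10$ for a fixed rational $0<\kappa_0\leq|\kappa|$. The bracket in (\ref{simul}) is an integer, so every $\varepsilon$-optimal path minimizes it exactly and tells us whether $\Gamma$ has a $k$-clique. The reduction takes time $2^{O(k)}n^{O(1)}$, which proves the first assertion.

For the second, take a graph with $n_0$ vertices and split them into $k=\lceil\sqrt{n_0}\rceil$ groups of size at most $k$. Let the vertices of $\Gamma$ be the proper 3-colorings of the individual groups, two of them being adjacent if they concern different groups and are compatible. Then $\Gamma$ has at most $k3^k$ vertices, and it has a $k$-clique iff the original graph is 3-colorable. The routing instance has length $N=2^{O(k)}$, so an $N^{o(\log N)}$ algorithm would decide 3-colorability in time $2^{o(n_0)}$.
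\end{proof}

\noindent{\sc Remark.} In these instances each $T_p$ takes $O(L)$ values, so the risk of any given path can be computed in polynomial time. The difficulty lies in choosing the path.

\subsection{Flat indifference sets}\label{flat}

Flatness provides Poisson risks of any size to which the driver is indifferent. We combine them with monotonicity through a variant of a classical lemma of Poincar\'e \cite{Poincare}.

\begin{lemma}\label{poinc}
If a real Laurent polynomial $g$ is positive on $(0,\infty)$, then $g(z)e^{sz}$ has nonnegative coefficients for some $s>0$.
\end{lemma}
\begin{proof}
Up to a power of $z$ and a positive constant, $g$ is a product of factors $z+a$ with $a>0$ and $z^2-2az+b$ with $b>a^2$. It suffices to treat one quadratic factor. The coefficient of $z^n$ in $(z^2-2az+b)e^{sz}$ is $s^{n-2}[n^2-(2as+1)n+bs^2]/n!$, and the discriminant $(2as+1)^2-4bs^2$ is negative for large $s$.
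\end{proof}

\begin{proposition}\label{structure}
A smooth and flat certainty equivalent satisfies condition (c) of Theorem \ref{main}.
\end{proposition}
\begin{proof}
Fix an integer $q\geq1$ and identify measures on $\frac1q\ZZ$ with Laurent series through $\delta_{j/q}=z^j$. Let $\cS$ be the set of finitely supported laws on this lattice and $\cS_t=\{F\in\cS:R(F)=t\}$. Mixing two constants shows that $\cS_t\neq\emptyset$ for all $t\in\RR$. Let $\cZ$ be the linear span of the $z^j-1$, $j\in\ZZ$, and let $\cC$ be the convex cone they generate. For $\psi\in\cC$ the measure $e^\psi\in\cP$ is a compound Poisson law. Put $\chi_+=z-1$ and $\chi_-=z^{-1}-1$, so that $\ell_F(\chi_+)>0>\ell_F(\chi_-)$ for all $F\in\cP$.

\medskip\noindent{\em Step 1: if $F\in\cS$, $\psi\in\cC$ and $\ell_F(\psi)=0$, then $R(Fe^\psi)=R(F)$.}

For $s\in[0,1]$ let $\ell_s$ and $Q_s$ be the forms at $Fe^{s\psi}$. The derivative of $R(Fe^{s\psi})$ is $f(s)=\ell_s(\psi)$, and $f'(s)=Q_s(\psi)$. With $\theta(s)=f(s)/\ell_s(\chi_+)$, flatness gives $Q_s(\psi-\theta(s)\chi_+)=0$, that is,
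$$f'(s)=f(s)\,\frac{2Q_s(\psi,\chi_+)-\theta(s)Q_s(\chi_+)}{\ell_s(\chi_+)}.$$
The fraction is continuous in $s$ and $f(0)=0$. Hence $f\equiv0$.

\medskip\noindent{\em Step 2: if $F,G\in\cS_t$, then $\ell_G$ is a positive multiple of $\ell_F$ on $\cZ$.}

Both forms are positive at $\chi_+$, so otherwise there is $\zeta\in\cZ$ with $\ell_F(\zeta)=0\neq\ell_G(\zeta)$. Write $\zeta=\omega_1-\omega_2$ with $\omega_i\in\cC$. After adding to both the same nonnegative multiple of $\chi_+$ or $\chi_-$, we have $\ell_F(\omega_i)=0$, and $\ell_G$ is nonzero at one of them. Adding to that one a small multiple of $\chi_+$ or $\chi_-$ gives $\omega\in\cC$ at which the two forms have opposite signs, say $\ell_F(\omega)>0>\ell_G(\omega)$. Choose $\alpha,\alpha'>0$ with $\ell_F(\omega+\alpha\chi_-)=0=\ell_G(\omega+\alpha'\chi_+)$. By Step 1,
\begin{equation}\label{tie}
R(Fe^{s\alpha\chi_-}e^{s\omega})=t=R(Ge^{s\alpha'\chi_+}e^{s\omega})\qquad\text{for all }s\geq0.
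\end{equation}
Let $[-M,M]$ contain the supports of $F$ and $G$. The law $Fe^{s\alpha\chi_-}$ lives on $(-\infty,M]$, and for large $s$ it has more than half of its mass below $-M$. Similarly $Ge^{s\alpha'\chi_+}$ lives on $[-M,\infty)$ and has more than half of its mass above $M$. So the second law stochastically dominates the first and has a larger mean. Both facts survive convolution with $e^{s\omega}$, and the strict monotonicity of $R$ contradicts (\ref{tie}).

\medskip\noindent{\em Step 3: if $F\in\cS$ and the Laurent polynomial $g$ is nonnegative on $(0,\infty)$, then $R'(F)[(z-1)g]\geq0$.}

By continuity we may assume that $g>0$ on $(0,\infty)$, and that the support of $F$ is a full lattice interval $J$ containing the support of $(z-1)g$. Let $t=R(F)$ and choose $\alpha>0$ with $\ell_F(\chi_++\alpha\chi_-)=0$. By Lemma \ref{poinc} there is $s>0$ such that, for $C=e^{s(\chi_++\alpha\chi_-)}$, the series $gC$ has nonnegative coefficients.

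Steps 1 and 2 give $R(GC)=t$ for every $G\in\cS_t$. Now $F$ is interior to the simplex of laws on $J$, and $R$ has nonzero derivative at $F$ within this simplex. Since $G\mapsto R(GC)$ is constant on the level set of $R$ through $F$, there is a multiplier $\lambda$ with
$$R'(FC)[\mu C]=\lambda\,R'(F)[\mu]\qquad\text{for all $\mu$ on $J$ of total mass zero.}$$
Local utilities are strictly increasing, so the choice $\mu=z^{j+1}-z^j$ shows that $\lambda>0$. For $\mu=(z-1)g$, the left-hand side is a combination of increments of $c_{FC}$ whose weights are the coefficients of $gC$. It is therefore nonnegative.

\medskip\noindent{\em Step 4: there are positive measures $\nu_F$ and probability measures $\nu^t$ on $[e^{-\gamma/q},e^{\gamma/q}]$ such that, for $F\in\cS_t$ and all Laurent polynomials $g$,}
\begin{equation}\label{moment}
R'(F)[(z-1)g]=\int g\,d\nu_F,\qquad F(r)\,d\nu_F(r)=\ell_F(\chi_+)\,d\nu^t(r).
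\end{equation}
Here $F(r)$ denotes the Laurent polynomial $F$ evaluated at $r$.

Haviland's theorem \cite{Haviland} states that a linear form on $\RR[x,y]$ which is nonnegative on all polynomials that are nonnegative on a closed set is the integral against a positive measure on that set. By Step 3 it applies to the closed set $\{(r,1/r):r>0\}$, and it yields a measure $\nu_F$ on $(0,\infty)$ satisfying the first identity. Since $R'(F)$ is bounded, $\int r^jd\nu_F=O(e^{\gamma|j|/q})$ for $j\in\ZZ$, which confines $\nu_F$ to the stated interval. Finally, $\ell_F((z-1)g)=\int gF\,d\nu_F$, and measures on a compact interval are determined by their moments. So the second identity follows from Step 2.

\medskip\noindent{\em Step 5: on the lattice, $\cS_t$ is an indifference class of an entropic mixture.}

For $G\in\cS$ put
$$\varphi(G)=\int\frac{\ln G(r)}{r-1}\,d\nu^t(r),$$
where the integrand is extended by continuity at $r=1$. For $r=e^{\beta/q}$ the integrand equals $\rho_\beta^{ent}(G)$ times the positive factor $\beta/(r-1)$. Thus $\varphi$ is a positive multiple of $\Phi_{t,q}=\int\rho^{ent}_\beta\,dm_{t,q}(\beta)$ for a probability measure $m_{t,q}$ on $[-\gamma,\gamma]$. By (\ref{moment}), at each $F\in\cS_t$ we have
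$$\varphi'(F)[(z-1)g]=\int\frac gF\,d\nu^t=\frac{R'(F)[(z-1)g]}{\ell_F(\chi_+)}.$$
Hence $\varphi$ is constant along any differentiable curve in $\cS_t$ whose laws are supported in a fixed finite set.

Let $F\in\cS_t$, take a lattice point $M$ with $\operatorname{supp}F\subset(-M,M)$, and consider
$$G(s,w)=(1-s)F+(s-w)\delta_{-M}+w\delta_M,\qquad0\leq w\leq s\leq1.$$
We have $R(G(s,0))\leq t\leq R(G(s,s))$ and $\partial_wR(G(s,w))>0$. So there is a unique $w(s)$ with $G(s,w(s))\in\cS_t$, and it is $C^1$ by the implicit function theorem. This curve joins $F$ to the unique law on $\{-M,M\}$ that belongs to $\cS_t$. Any two laws in $\cS_t$ admit a common $M$, so $\Phi_{t,q}$ takes a constant value $t_q$ on $\cS_t$.

If $G\in\cS$ has $R(G)<t$, mixing it with a large constant gives a law in $\cS_t$ that strictly dominates it, and hence $\Phi_{t,q}(G)<t_q$. The case $R(G)>t$ is symmetric. Therefore
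\begin{equation}\label{lattice}
\sign(\rho(G)-t)=\sign(\Phi_{t,q}(G)-t_q)\qquad\text{for all }G\in\cS.
\end{equation}
Applying this to the lattice constants gives $|t_q-t|\leq1/q$.

\medskip\noindent{\em Step 6: passage to the limit.}

For each $t$ let $m_t$ be a weak limit point of $m_{t,q}$ as $q\to\infty$, and let $\Phi_t$ be the corresponding mixture. If $X\in L^\infty$ and $\rho(X)\leq t$, then $\rho(\lfloor qX\rfloor/q)\leq t$, and (\ref{lattice}) gives $\Phi_{t,q}(X)\leq t+2/q$. As $\beta\mapsto\rho_\beta^{ent}(X)$ is continuous, $\Phi_t(X)\leq t$. If $\rho(X)<t$, we apply this to $X+m$ with $m>0$ small and obtain $\Phi_t(X)<t$. Rounding upwards gives the two reverse implications, and (\ref{level}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Under (a), Proposition \ref{hard} shows that $\rho$ is flat, and Proposition \ref{structure} gives (c). Entropic mixtures are additive risk measures, so (c) implies (b). Proposition \ref{algo} shows that (b) implies (a). Finally, if (b) fails then $\rho$ is not flat by Proposition \ref{structure}, and the ETH bound is contained in Proposition \ref{hard}.
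\end{proof}

\subsection{Risk measures and rank-dependent utilities}\label{classical}

Together with Lemma \ref{sub}, the theorem gives the converse of the shortest path reduction in \cite{CT}.

\begin{corollary}\label{cor1}
Assume ${\rm FPT}\neq{\rm W[1]}$. For a smooth and efficiently computable risk measure $\rho$, the problem $\Route(\rho)$ can be solved in polynomial time iff $\rho$ is additive consistent.
\end{corollary}

Under (\ref{rdu}), tractability can also replace the consistency axiom in the characterizations of \cite[\S3]{CT}.

\begin{corollary}\label{cor2}
Assume ${\rm FPT}\neq{\rm W[1]}$, and let $\rho_c^h$ be an efficiently computable rank-dependent utility satisfying (\ref{rdu}). Then $\Route(\rho_c^h)$ can be solved in polynomial time iff $\rho_c^h$ is an entropic risk measure.
\end{corollary}
\begin{proof}
Entropic risk measures are covered by Corollary \ref{cor1}. Conversely, if the problem is polynomial then $\rho_c^h$ is flat and (\ref{moment}) holds. The increments
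$$d_j=c_F\big(\tfrac{j+1}q\big)-c_F\big(\tfrac jq\big)=\int r^j\,d\nu_F$$
satisfy $d_j^2\leq d_{j-1}d_{j+1}$ by the Cauchy--Schwarz inequality. Take for $F$ the Bernoulli law with parameter $p\in(0,1)$, use (\ref{local}), and let $q\to\infty$. The cases $j=-1$ and $j=0$ give $h'(1)\leq h'(p)$ and $h'(p)\leq h'(1)$. Hence $h$ is the identity.

Now fix $q$ and put $\Delta_j=c(\frac{j+1}q)-c(\frac jq)$. By (\ref{local}), all the $\nu_F$ are positive multiples of one measure $\nu$ with moments $\Delta_j$. The laws $z^j$ and $(\Delta_jz^{j-1}+\Delta_{j-1}z^{j+1})/(\Delta_{j-1}+\Delta_j)$ have the same expected utility, so (\ref{moment}) shows that $\Delta_j/r+\Delta_{j-1}r$ is constant on the support of $\nu$. If this support contains two points $r_1\neq r_2$, we get $\Delta_j/\Delta_{j-1}=r_1r_2$ for all $j$. If it is a single point, the ratio is again constant. Write the ratio as $e^{\beta/q}$. Comparing with $q=1$ shows that $\beta$ does not depend on $q$. Thus $c$ is an affine transform of $e^{\beta x}$, or of $x$ when $\beta=0$, first on $\QQ$ and then on $\RR$.
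\end{proof}

\noindent{\sc Remark.} Some regularity is needed in Corollary \ref{cor1}. The risk measure $\min\{\rho_1^{ent}(X),\EE(X)+1\}$ is not additive, yet two shortest path computations minimize it. Also, the exponent in Theorem \ref{main} cannot be improved in general. Consider
$$\rho(X)=-\ln\big(\tfrac12e^{-\EE(X)}+\tfrac12e^{-\rho_1^{ent}(X)}\big).$$
This risk measure is smooth and efficiently computable. It is not additive, because $\rho-\EE$ is bounded and not identically zero. It is a concave increasing function of two additive path weights, so after rounding these weights it is minimized at a vertex of the lower left boundary of their convex hull. With $n$ nodes, such vertices can be listed by $n^{O(\log n)}$ shortest path computations (see \cite{NKBM,GR}). Hence $\Route(\rho)$ can be solved in time $N^{O(\log N)}$.

\section{Network equilibrium and additive consistency}\label{games}

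We turn to the two equilibrium models of \cite[\S2.3]{CT}. All users share one risk measure $\rho$, they may have different origins and destinations, and the link times are independent, bounded and nonnegative. In an {\em atomic game} there are finitely many players, and $\tau_a$ is stochastically nondecreasing in the number of players on $a$. In a {\em non-atomic game} there are finitely many demands, and an equilibrium is a flow that uses only paths of minimal risk. Here we require that $\tau_a(y)\in L^\infty$ be continuous in the link flow $y$, and strictly increasing in the sense that $\tau_a(y')-\tau_a(y)$ is bounded below by a positive constant whenever $y'>y$.

\begin{theorem}\label{equil}
For a law invariant risk measure $\rho$ the following are equivalent:
\begin{itemize}
\item[(a)] $\rho$ is additive consistent,
\item[(b)] every atomic game has a pure Nash equilibrium,
\item[(c)] in every non-atomic game, all equilibria have the same link flows.
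\end{itemize}
\end{theorem}
\begin{proof}
Under (a), both games reduce to deterministic ones with link costs $\rho(\tau_a)$, as observed in \cite{CT}. Then (b) follows from Rosenthal's potential \cite{Rosenthal}, and (c) from the strict convexity of Beckmann's objective in the link flows \cite{BMW}.

Suppose that (a) fails. By translation there is a prospect $0\leq X\leq M$ for which
$$e(Z)=\rho(X+Z)-\rho(Z)\in[0,M]$$
is not constant as $Z\geq0$ ranges over the prospects independent of $X$. Below, different links always carry independent variables.

\medskip\noindent{\em Failure of (b).} Choose $Z_1,Z_2$ and a number $m$ with $e(Z_1)<m<e(Z_2)$, and let $K>2M$. Take four links $ij$ with $i,j\in\{1,2\}$. Link $ij$ takes time $K$ when used by at most one player. When used by two it takes time $K+X$ if $i=j$, and $K+m$ if $i\neq j$. Connectors of time zero lead from the head of $i1$ to the tail of $i2$, and from the head of $1j$ to the tail of $2j$. Player 1 crosses a private link with time $Z_1$, enters at $11$ or $21$, and exits after $12$ or $22$. Player 2 crosses a private link with time $Z_2$, enters at $11$ or $12$, and exits after $21$ or $22$.

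Since $K>2M$, paths with three of the four links are strictly dominated. So in an equilibrium player 1 takes a row $i$ and player 2 takes a column $j$, and they share only the link $ij$. Player $k$ pays $2K+\rho(Z_k)$, plus $e(Z_k)$ if $i=j$ and plus $m$ otherwise. Thus player 1 strictly prefers $i=j$ and player 2 strictly prefers $i\neq j$, and there is no pure equilibrium.

\medskip\noindent{\em Failure of (c).} Let $\bar e$ be a limit point of $\rho(X_1+\dots+X_n)/n$, where the $X_j$ are independent copies of $X$, and choose $Z$ with $e(Z)\neq\bar e$. Put $(U,V)=(0,X)$ if $e(Z)<\bar e$, and $(U,V)=(X,M)$ otherwise. In both cases $U\leq V$, and we can choose $\alpha>0$ and then $n$ so that
\begin{equation}\label{lever}
\rho(V+Z)-\rho(U+Z)<\alpha,\qquad\rho\Big(\sum_{j=1}^nV_j\Big)-\rho\Big(\sum_{j=1}^nU_j\Big)>(n+1)\alpha,
\end{equation}
where the $(U_j,V_j)$ are independent copies of $(U,V)$.

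A main demand of size $n+\frac12$ has two disjoint routes, one through links $a_0,\dots,a_n$ in series and one through links $b_1,\dots,b_n$ in series. Both routes begin and end with private connectors. For each pair $(i,j)$ there is a unit demand with its own origin and destination. It crosses a private link with time $Z$, and then uses either $a_i$ or $b_j$, which it reaches and leaves by private connectors. Every demand has exactly two paths.

In the {\em high} flow, the main demand uses the $a$-links and the unit demands use the $b$-links, so the loads are $n+\frac12$ on each $a_i$ and $n+1$ on each $b_j$. In the {\em low} flow all choices are reversed, and the loads are $n$ and $n+\frac12$. Let $a_i$ take time $0$ at its low load and $\alpha$ at its high load, and let $b_j$ take times $U_j$ and $V_j$ respectively. Interpolate linearly between these loads and extend by constants.

Pass from the low flow to the high flow. By (\ref{lever}), the risk of the $a$-path minus that of the $b$-path strictly increases for each unit demand, and strictly decreases for the main demand. By translation invariance, nonnegative constant times on the private connectors shift each of these differences by any desired amount. We choose them so that each difference changes sign strictly. Then in both flows every demand strictly prefers the path it uses. These strict preferences persist when we add $\epsilon y$ to each link time with $\epsilon>0$ small. This gives a non-atomic game with two equilibria whose link flows differ.
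\end{proof}

\section{Related work}\label{related}

Additive consistency and its use in routing come from Cominetti and Torrico \cite{CT}. Mixtures of entropic risk measures were characterized by Goovaerts {\em et al.} \cite{GKLT} under a stronger monotonicity axiom, and by Mu {\em et al.} \cite{MPST} in general. These works postulate additivity, whereas here it is a conclusion. The idea of adding independent noise in order to create stochastic dominance, which we use in Step 3 of Proposition \ref{structure}, is central in \cite{MPST}. Local utilities are due to Machina \cite{Machina}.

Loui \cite{Loui} observed that linear and exponential utilities are the ones compatible with the usual dynamic program for paths. Nikolova, Brand and Karger \cite{NBK} proved hardness results for particular expected costs, and Nikolova {\em et al.} \cite{NKBM} gave an $n^{O(\log n)}$ algorithm for on-time arrival with normal links. The constructions in \cite{Carstensen,MS,GR} bound from below the number of parametric shortest paths, and hence the running time of algorithms that list them. Bisection over entropic shortest paths was used by Jaillet, Qi and Sim \cite{JQS} for a particular lateness index, and Proposition \ref{algo} follows the same principle. The use of tractability as an axiom of choice is due to Camara \cite{Camara}, who derives separability properties of expected utilities over many coordinates. Our outcomes are one-dimensional and expected utility is not assumed.

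Regarding equilibria, Nikolova and Stier-Moses \cite{NS} study the mean-stdev model and show that pure equilibria may fail to exist in it. Kukushkin \cite{Kukushkin} proves a necessity result for additive aggregation of deterministic costs in congestion games. Konishi \cite{Konishi} and Milchtaich \cite{Milchtaich} study the multiplicity of equilibria when users have different cost functions. In Theorem \ref{equil} all users have the same preferences, and they value a shared link differently only because they meet different risks elsewhere on their trips.

Theorem \ref{main} has two limitations. It does not classify nonsmooth criteria, where the remark in \S\ref{classical} shows that further tractable examples exist. It also concerns running times polynomial in $\log(1/\varepsilon)$, and it does not exclude approximation schemes whose cost is polynomial in $1/\varepsilon$.

\end{document}
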